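# Breakdown Analysis for Instrumental Variables Built from Many Confounded Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many instruments are known functions of several shocks. This paper asks what such an instrument identifies when every shock is confounded. The shocks are independent, each has its own unobserved confounder that can change its density by a factor of up to $\Lambda$, and potential outcomes and treatments depend on the confounders arbitrarily. I show that, for every finite $\Lambda$, the identified set for the Local Average Treatment Effect (LATE) shrinks to a point as the effective number of shocks $n$ grows. This holds for every nondegenerate formula and every shock distribution, even when the Wald estimand remains biased. The width is at most of order $n^{-\gamma/\log\log n}$, and no general bound can be better than a power of $n$. When $n$ exceeds the sample size $N$, the worst-case minimax rate is $N^{-\Theta(1/\log\log N)}$, and a reweighted Wald estimator attains it. For a fixed number of binary shocks under $c$-dependence, I derive the exact order of the identified set. An instrument of degree $d$ has a breakdown point of the order of the $d$-th root of the share of compliers. For same-sex siblings, $d=2$.

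## 1 Introduction

An instrument taken from observational data is rarely exactly independent of potential outcomes and treatments. Sensitivity analysis responds by bounding the dependence and reporting the bound at which a conclusion fails. The answers are often discouraging. Picchetti (2025) estimates that the sign of the effect in Angrist and Evans (1998) breaks down once unobservables can move the probability of same-sex siblings by 0.004.

Such an analysis treats the instrument as a single draw, but many instruments are assembled from several. Same-sex siblings is a function of two births. An eligibility rule may aggregate many test items, and an offer may depend on many evaluations. A concern about confounding is then naturally a concern about the underlying shocks. I study whether shocks that are all confounded can deliver the conclusions of a valid instrument.

The main result says that they can. Suppose that each shock has its own confounder, of arbitrary but bounded strength, and that no small group of shocks predicts the instrument. Then the first-stage, the reduced form and the LATE are nearly point identified (Theorem 1). No shock needs to be valid, and the confounding does not need to be small.

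The reason is not that the biases average out. For a majority rule, the Wald estimand stays biased however many shocks there are. Instead, bounded confounding makes the regression of a potential outcome on the shocks behave like an analytic function. It is observed on one arm of the instrument, and this nearly determines it on the other. The main technical step is a unique continuation inequality whose constants do not depend on the formula, the number of shocks or their distribution.

For a fixed number of binary shocks, I find the exact order of the identified set as a function of both the confounding and the strength of the instrument (Theorem 2). I then construct an estimator and finite-sample confidence sets (Theorem 3), and prove a matching lower bound on the rate (Theorem 4).

**Related Literature:** The paper connects three lines of work. The first is sensitivity and breakdown analysis (Tan, 2006; Masten and Poirier, 2018, 2020). Picchetti (2025, 2026) bounds the LATE under $c$-dependence. Diegert, Masten and Poirier (2026) give linear programs for average effects with one or several imperfect instruments. Small and Rosenbaum (2008) show that weak instruments are sensitive to small biases. These papers bound the confounding of the instrument itself. Borusyak and Hull (2023) study formula instruments whose shocks are exogenous and shared across units, and Sheng and Torgovitsky (2026) study sensitivity to the assumed distribution of those shocks. Here each unit has its own shocks, and none is exogenous. Sun, Liu and Tchetgen Tchetgen (2023) use products of instruments when some of them are valid.

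The second line is identification from noise. The closest paper is Eckles, Ignatiadis, Wager and Wu (2020), on threshold rules for a running variable with a known noise density. They note that Gaussian noise gives point identification and binomial noise gives partial identification. Majority rules here resemble their setting, and my estimator follows their idea of balancing a latent variable, in the minimax form of Donoho (1994). Theorem 1 needs neither a threshold structure nor a known noise density. It proves a quantitative form of the kind of completeness condition that Miao, Geng and Tchetgen Tchetgen (2018) assume.

The third line is randomness extraction. It is classical that parity multiplies independent biases (see Matsui, 1993), and that dependent biases cannot be removed (Santha and Vazirani, 1986). My proof uses the invariance method of Mossel, O'Donnell and Oleszkiewicz (2010) and the restriction of Gaussian polynomials to random circles, as in Kane (2011). Related small-value estimates are due to Nazarov, Sodin and Volberg (2003) for bounded analytic functions and Meka, Nguyen and Vu (2016) for low-degree polynomials. To my knowledge, the inequality in Lemma 2 is new.

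**Outline of the paper:** Section 2 sets up the model. Section 3 contains the identification results, Section 4 derives breakdown points and Section 5 gives examples. Section 6 covers estimation. Section 7 shows that the independence conditions cannot be dropped, Section 8 returns to same-sex siblings and Section 9 concludes. Proofs are in the appendices.

## 2 Framework

We observe $(Y,D,S)$, where $Y$ and $D$ are binary and $S=(S_1,\dots,S_m)$ is a vector of shocks. The shocks may be discrete or continuous. The instrument is $Z=f(S)\in\{0,1\}$ for a known formula $f$. Collect the potential quantities in $W=(Y(0),Y(1),D(0),D(1))$. All statements can be read conditional on covariates, which I suppress.

**Assumption 1:** The shocks are mutually independent, and $\alpha\le \mathbb P(Z=1)\le1-\alpha$ for some $\alpha>0$.

**Assumption 2:** $D(1)\ge D(0)$.

**Assumption 3:** $D=D(Z)$ and $Y=Y(D)$.

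Assumption 1 concerns only observables. Assumption 3 says that the shocks have causal effects only through $Z$.

For $Q=D$ or $Q=Y$, let $Q_z$ denote $D(z)$ or $Y(D(z))$, and put $\tau_Q=\mathbb E[Q_1-Q_0]$. Thus $\tau_D$ is the share of compliers and $\tau_Y$ is the intention-to-treat effect.

**Assumption 4:** $\tau_D>0$.

The LATE of Imbens and Angrist (1994) is $\tau=\tau_Y/\tau_D\in[-1,1]$. Instrument independence is replaced by the following condition, indexed by $\Lambda\in(1,\infty)$.

**Assumption 5:** There are latent variables $V=(V_1,\dots,V_m)$ such that:

1. The pairs $(S_j,V_j)$ are independent across $j$.
2. $W\perp S\mid V$.
3. The law of $(S_j,V_j)$ has a density in $[1/\Lambda,\Lambda]$ with respect to the product of its marginals.

The confounders and their joint laws with the shocks are unknown. The dependence of $W$ on $V$ is unrestricted. A *model* is a distribution of $(W,S)$ consistent with Assumptions 1–5. The identified set $\Theta(\Lambda)$ consists of the LATEs of all models that generate the observed distribution.

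**Definition:** The *effective number of shocks* is the largest $n$ such that

$$\operatorname{Var}\big(\mathbb E[Z\mid S_J]\big)\le\frac{|J|}{n}\operatorname{Var}(Z)\qquad\text{for all }J\subseteq\{1,\dots,m\}.$$

In words, any $k$ shocks explain at most a fraction $k/n$ of the variance of the instrument. We always have $1\le n\le m$. Appendix A verifies two cases in which $n$ is large.

* Call the instrument *symmetric* if the shocks are identically distributed and $f$ is invariant under a transitive group of permutations. Then $n=m$.
* If redrawing any single shock changes $Z$ with probability at most $\epsilon$, then $n\ge2\operatorname{Var}(Z)/\epsilon$.

## 3 Partial Identification with Confounded Shocks

### 3.1 Many Shocks

For $t\ge1$, write

$$\omega(t)=C\,t^{-\gamma/\log\log(16t)}.$$

The positive constants $C$ and $\gamma$ depend only on $(\Lambda,\alpha)$ and may change between appearances. The function $\omega$ decreases to zero faster than any power of $1/\log t$.

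**Theorem 1.** *Suppose Assumptions 1–5 hold.*

*(i) If another model generates the same observed distribution, its first-stage and reduced form satisfy*

$$|\tau_D'-\tau_D|+|\tau_Y'-\tau_Y|\le\omega(n).$$

*Consequently,*

$$\Theta(\Lambda)\subseteq\left[\tau-\frac{\omega(n)}{\tau_D},\ \tau+\frac{\omega(n)}{\tau_D}\right].$$

*(ii) For $Q\in\{Y,D\}$, let $\Delta_Q=\mathbb E\big|\mathbb E[Q\mid S]-\mathbb E[Q\mid Z]\big|$. Then*

$$\big|\mathbb E[Q\mid Z=1]-\mathbb E[Q\mid Z=0]-\tau_Q\big|\le\omega\big(\min\{n,1/\Delta_Q\}\big).$$

Part (i) holds for each finite $\Lambda$. Part (ii) says that a placebo check is sufficient as well as necessary. If the shocks do not predict $Y$ or $D$ within the arms of the instrument, then the usual first-stage and reduced form are nearly unbiased. The proof also applies to outcomes in $[0,1]$.

The argument has two steps. A square-integrable function of independent variables has an orthogonal Hoeffding decomposition $g=\sum_Bg_B$. The component $g_B$ depends only on the variables in $B$ and has mean zero in each of them. Put $\rho=1-1/\Lambda$, and let $\mathcal G$ be the set of functions of $S$ that satisfy

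$$|g|\le1,\qquad \sum_B\rho^{-2|B|}\|g_B\|_2^2\le1,\qquad \sum_B\Lambda^{-2|B|}\|g_B\|_\infty^2\le1 .$$

This set is convex, symmetric about zero, and closed and bounded in $L^2$.

**Lemma 1.** *Under Assumption 5, $\mathbb E[H\mid S]\in\mathcal G$ for every function $H$ of $W$ with $|H|\le1$.*

**Lemma 2 (Unique continuation).** *Suppose Assumption 1 holds. Let $g\in\mathcal G$, $z\in\{0,1\}$ and $1\le k\le\sqrt n$. Then*

$$\mathbb E\big[|g|\,\mathbf 1\{Z=z\}\big]\le1/k\quad\Longrightarrow\quad\mathbb E|g|\le\omega(k).$$

The data reveal $\mathbb E[Q_z\mid S]$ where $Z=z$. By the two lemmas, any two candidates that agree there are close on the whole space.

### 3.2 Binary Shocks and $c$-dependence

Now let $S_j\in\{0,1\}$ and $p_j=\mathbb P(S_j=1)$. Put $\underline p=\min_j\min\{p_j,1-p_j\}$ and take $0<c<\underline p$. I call the shocks *fair* if every $p_j$ equals $1/2$.

**Assumption 5A:** There is a latent variable $U$, which includes $W$, such that the shocks are independent given $U$ and $|\mathbb P(S_j=1\mid U)-p_j|\le c$ for all $j$.

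This is $c$-dependence imposed shock by shock. Let $I(c)$ be the identified set for the LATE under Assumptions 1–4 and 5A.

Put $\sigma_j^2=p_j(1-p_j)$ and, for $v\in\{-1,1\}^m$,

$$\phi_B(s)=\prod_{j\in B}\frac{s_j-p_j}{\sigma_j},\qquad \rho_B=\prod_{j\in B}\frac c{\sigma_j},\qquad v_B=\prod_{j\in B}v_j .$$

Let $T$ be the invertible linear map from functions of $v$ to functions of $s$ defined by $Tv_B=\rho_B\phi_B$.

**Lemma 3.** *Given Assumption 1, Assumption 5A holds if and only if*

$$\mathbb P(W=w\mid S=s)=Tq_w(s)$$

*for some functions $q_w\ge0$ with $\sum_wq_w=1$. In that case Assumption 5 holds with $\Lambda=\underline p/(\underline p-c)$.*

The observed distribution, $\tau_Y$ and $\tau_D$ are all linear in $(q_w)$. The sharp set $I(c)$ is therefore an interval whose endpoints are the values of linear-fractional programs.

Its size is governed by polynomial degrees. For $P:\{0,1\}^m\to\mathbb R$, let $\deg P$ be its degree as a multilinear polynomial, with the convention $c^{\deg0}=\infty$. Define

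$$\kappa_f(c,\tau_D)=\max_{P:\ \mathbb E[P(S)]\ne0}\ \min\left\{c^{\deg P},\ \frac{c^{\deg(fP)}}{\tau_D}\right\}.$$

Call the observed distribution *$\varepsilon$-regular* if it is generated by a model with $W\perp S$ in which each of the four complier types has probability at least $\varepsilon\tau_D$, and each of the other eight types has probability at least $\varepsilon$. For such data, $\tau$ and $\tau_D$ refer to that model.

**Theorem 2.** *Suppose Assumptions 1–4 and 5A hold. There is a constant $C_f$, depending only on $f$ and $(p_j)$, such that:*

*(i) Every $t\in I(c)$ satisfies $|t-\tau|\le C_f\,\kappa_f(c,\tau_D)$.*

*(ii) For $\varepsilon$-regular data, $I(c)$ contains every $t$ with $|t-\tau|\le\varepsilon\,\kappa_f(c,\tau_D)/C_f$.*

*(iii) For $\varepsilon$-regular data, if some values of $k$ shocks force the value of $Z$, then $I(c)$ contains every $t$ with $|t-\tau|\le\varepsilon c^k$.*

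Part (iii) shows that a large $m$ alone is not enough. It also shows that Theorem 1 is close to optimal. Take the tribes function of Ben-Or and Linial (1985): split $m=b2^b$ fair shocks into groups of size $b$, and set $Z=1$ if some group consists entirely of ones. This instrument is symmetric, so $n=m$. It has $\mathbb P(Z=0)\in[1/4,1/e]$, and $b\le\log_2n$ shocks can force it. With $c=(1-1/\Lambda)/2$, the width of $\Theta(\Lambda)$ at regular data is at least

$$2\varepsilon\,n^{-\log_2(1/c)} .$$

Apart from constants, the only gap is the factor $\log\log n$ in the exponent. I do not know whether it is needed for identification. Section 6 shows that the corresponding factor is needed for estimation.

## 4 Breakdown Analysis

Consider the conclusion $\tau\ge\mu$. Its breakdown points in the two parametrizations are

$$\Lambda^*=\inf\{\Lambda>1:\Theta(\Lambda)\not\subseteq[\mu,1]\},\qquad c^*=\inf\{c\in(0,\underline p):I(c)\not\subseteq[\mu,1]\}.$$

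They are set to $\infty$ and $\underline p$ if the conclusion never fails.

**Proposition 1.** *(i) Consider a sequence of models that satisfy Assumptions 1–5 with fixed $\alpha$ and a fixed $\Lambda_0$. If $n\to\infty$ and $\tau_D(\tau-\mu)$ stays above a positive constant, then $\Lambda^*\to\infty$.*

*(ii) Fix binary shocks and a formula of degree $d$. For $\varepsilon$-regular data and a fixed margin $\tau-\mu\in(0,\varepsilon/C_f)$, we have $c^*\asymp\tau_D^{1/d}$ as $\tau_D\to0$.*

By part (i), a true conclusion with a fixed margin eventually survives every finite amount of confounding. By part (ii), the familiar proportionality between the breakdown point and the first-stage is special to instruments of degree one.

For parity there is an exact formula. Let $I_Z(c)$ and $c_Z^*$ be the identified set and breakdown point obtained from $(Y,D,Z)$ by treating $Z$ as a single shock.

**Proposition 2.** *Suppose the shocks are fair and $2Z-1=\prod_j(2S_j-1)$. Then $I(c)\subseteq I_Z\big((2c)^m/2\big)$. If $(Y,D)\perp S\mid Z$, the two sets are equal and*

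$$c^*=\tfrac12\,(2c_Z^*)^{1/m}.$$

## 5 Numerical Illustration

Let $Z$ be the majority of an odd number of fair shocks. Let the $V_j$ be independent fair signs with $\mathbb P(S_j=1\mid V)=1/2+cV_j$. Take $D=Z$ and $Y(0)=Y(1)=\mathbf 1\{\sum_jV_j>0\}$, so that the LATE is zero.

By the central limit theorem, the Wald estimand converges to $(2/\pi)\arcsin(2c)$. At $c=1/4$ this is $1/3$. By Theorem 1, the identified set nevertheless converges to $\{0\}$.

The table evaluates Theorem 2 for four formulas with fair shocks.

| Formula | $\kappa_f(c,\tau_D)$ | Order of $c^*$ |
|---|---|---|
| One shock | $\min\{1,c/\tau_D\}$ | $\tau_D$ |
| Parity of $m$ | $\min\{1,c^m/\tau_D\}$ | $\tau_D^{1/m}$ |
| All $m$ equal one | $\max\{c,\min\{1,c^m/\tau_D\}\}$ | $\tau_D^{1/m}$ |
| Majority of three | $\max\{c^2,\min\{1,c^3/\tau_D\}\}$ | $\tau_D^{1/3}$ |

The terms involving $\tau_D$ come from $P=1$. The terms $c$ and $c^2$ come from $P=1-s_1$ and $P=(1-s_1)(1-s_2)$, for which $fP=0$. No other $P$ does better. Any $P$ contributes at most $c^{\deg P}$. For parity with $\deg P<m$, and for majority with $\deg P\le1$, the top coefficient of $fP$ is a nonzero multiple of $\mathbb E[P]$.

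## 6 Estimation and Inference

**Assumption 6:** We observe $N$ independent copies of $(Y,D,S)$, and the distribution of $S$ is known.

For $z\in\{0,1\}$, let $h_z$ minimize

$$\sup_{g\in\mathcal G}\big(\mathbb E[(1-h)g]\big)^2+\frac{\mathbb E[h^2]}N$$

over functions $h(S)$ that vanish when $Z\ne z$. The objective is continuous and strongly convex on $L^2$, so the minimizer exists and is unique. Denote the minimum by $R_z^2$, and put $R=R_0+R_1$. These quantities depend on the design but not on the outcomes. Define

$$\widehat\tau_Q=\frac1N\sum_{i=1}^N\big(h_1(S^{(i)})-h_0(S^{(i)})\big)Q^{(i)},\qquad Q\in\{Y,D\}.$$

Let $\widehat\tau$ minimize $|\widehat\tau_Y-t\widehat\tau_D|$ over $t\in[-1,1]$. This is a truncated Wald estimator with $h_1-h_0$ as the instrument. For $a\in(0,1)$, let

$$CI(\Lambda)=\big\{t\in[-1,1]:|\widehat\tau_Y-t\widehat\tau_D|\le2R/\sqrt a\big\}.$$

**Theorem 3.** *Suppose Assumptions 1–6 hold. Then*

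$$R\le\omega(\min\{n,N\}),\qquad\mathbb E|\widehat\tau-\tau|\le4R/\tau_D,\qquad\mathbb P\big(\tau\in CI(\Lambda)\big)\ge1-a .$$

*Moreover, $\widehat\Lambda=\inf\{\Lambda'>1:CI(\Lambda')\not\subseteq[\mu,1]\}$ satisfies $\mathbb P(\widehat\Lambda\le\Lambda^*)\ge1-a$.*

Coverage holds at every sample size and for arbitrarily weak instruments. The number of shocks may be far larger than $N$. In that regime, the rate is optimal up to the constant in the exponent.

**Theorem 4.** *Fix $\Lambda>1$. There are $C$ and $N_0$ such that the following holds for all $m\ge N\ge N_0$. With fair binary shocks and the symmetric instrument*

$$Z=\mathbf 1\Big\{\Big|\sum_j(2S_j-1)\Big|\le\sqrt m\Big\},$$

*every estimator $\widetilde\tau$ has $\mathbb E|\widetilde\tau-\tau|\ge N^{-C/\log\log N}$ in some model with $\tau_D=1$.*

These rates describe the worst formulas, and the constants in the proofs are not intended for numerical use. For a given design, the relevant quantity is $R$.

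## 7 Partial Identification under Dependent Shocks

The model uses independence of the shocks twice: marginally, and conditional on the confounders. Neither condition can be dropped.

For the first, let a single fair sign $V_0$ shift every shock, so that $\mathbb P(S_j=1\mid V_0)=1/2+cV_0$. Let $Z$ be their majority, and take $D=Z$ and $Y(0)=0$. The specifications $Y(1)=0$ and $Y(1)=\mathbf 1\{V_0=-1\}$ have LATEs $0$ and $1/2$. By Hoeffding's inequality, their observed distributions are within $e^{-2c^2m}$ in total variation. This failure is detectable, because it makes the observed shocks correlated.

A failure of the second condition need not be detectable.

**Proposition 3.** *Suppose the shocks are independent and fair, $\mathbb P(Z=1)=1/2$ and $(Y,D)\perp S\mid Z$. Weaken Assumption 5A by requiring only that*

$$|\mathbb P(S_j=1\mid U,S_{-j})-1/2|\le c\quad\text{for all }j.$$

*Then the identified set contains $I_Z(c)$, whatever $f$ and $m$ are.*

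This is the Santha–Vazirani obstruction, and the proof adapts an argument of Reingold, Vadhan and Wigderson (2004). If unobservables can coordinate the shocks, aggregation gives no improvement over an instrument-level analysis.

## 8 Empirical Application: Family Size and Employment

In Angrist and Evans (1998), $Z=\mathbf 1\{S_1=S_2\}$, where $S_j$ is the sex of child $j$. Treat the two sexes as shocks, and write $e_j=\mathbb P(S_j=1\mid U)$. Under Assumption 5A,

$$\mathbb P(Z=1\mid U)=\tfrac12+2\big(e_1-\tfrac12\big)\big(e_2-\tfrac12\big).$$

If $|p_j-1/2|\le b$, it follows that $|\mathbb P(Z=1\mid U)-\mathbb P(Z=1)|\le2c^2+4bc$.

Picchetti (2025) reports an instrument-level breakdown point of 0.004 for the sign of the reduced form. Reaching it requires $c\approx0.045$ if $b=0$, and $c\approx0.032$ if $b=0.015$. Unobserved family characteristics would have to move the probability of a boy by three to four and a half percentage points. That is eight to eleven times the instrument-level figure.

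This calculation translates a reported point estimate and is not a new analysis of the data. That paper finds the estimate statistically indistinguishable from zero. The calculation also requires that one birth not influence the other, and that the sexes matter only through $Z$.

## 9 Conclusion

The sensitivity of an instrumental variables conclusion depends on how the instrument is built. With a fixed number of independently confounded binary shocks, the degree of the formula determines how the breakdown point scales with the first-stage. With many shocks, none of which dominates, the LATE is identified in the limit under any bounded amount of confounding. It can then be estimated consistently even when the Wald estimator is inconsistent.

## Appendix A

Lemma 2 is proved in Appendix B. I repeatedly use that $\omega(t^{1/4})$ and $t^{-1/4}$ are at most $\omega(t)$ after a change of constants. For any two models, $|\tau'|\le1$ and $\tau_Y'=\tau'\tau_D'$ give

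$$\tau_D|\tau-\tau'|=|\tau_Y-\tau'\tau_D|\le|\tau_Y-\tau_Y'|+|\tau_D-\tau_D'|.\tag{1}$$

### The effective number of shocks

We have $\operatorname{Var}(\mathbb E[Z\mid S_J])=\sum_{\emptyset\ne B\subseteq J}\|f_B\|_2^2$. For a symmetric instrument, this is unchanged when $J$ is replaced by its image under a uniformly random element of the group. That image contains a given nonempty $B$ with probability at most $|J|/m$. Hence $n=m$.

In general, the sum is at most $\sum_{j\in J}\sum_{B\ni j}\|f_B\|_2^2=\sum_{j\in J}\mathbb E\operatorname{Var}(Z\mid S_{-j})$. Each term is half the probability that redrawing $S_j$ changes $Z$, which gives the second claim. ∎

### Proof of Lemma 1

Let $u=\mathbb E[H\mid V]$, so that $\sum_B\|u_B\|_2^2\le1$. Let $k_j$ be the density in Assumption 5. Then

$$g(s)=\mathbb E[H\mid S=s]=\int u(v)\prod_jk_j(s_j,v_j)\,d\mathbb P_V(v).$$

Each $k_j$ integrates to one in either argument, so this operator maps $u_B$ to $g_B$. Since $k_j\le\Lambda$, we get $\|g_B\|_\infty\le\Lambda^{|B|}\|u_B\|_2$.

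Next write $k_j=(1-\rho)+\rho k_j'$. The kernel $k_j'$ is nonnegative and integrates to one in either argument, so it is an $L^2$ contraction. The constant kernel annihilates functions with mean zero in $v_j$. Applying this to each $j\in B$ gives $\|g_B\|_2\le\rho^{|B|}\|u_B\|_2$. Summing squares proves the lemma. ∎

### Proof of Theorem 1

(i) Let $g=\mathbb E[Q_z\mid S]-\mathbb E'[Q_z\mid S]$. Apply Lemma 1 to $H=2Q_z-1$ in each model. Since $\mathcal G$ is convex and symmetric, $g\in\mathcal G$.

On $\{Z=z\}$ both regressions equal the observed $\mathbb E[Q\mid S]$, so $g=0$ there. Lemma 2 with $k=\sqrt n$ gives $|\mathbb EQ_z-\mathbb E'Q_z|\le\omega(n)$. Sum over $z$ and $Q$, and use (1).

(ii) Lemma 1 applied to $H=Q_z-\mathbb E[Q\mid Z=z]$ gives $g=\mathbb E[H\mid S]\in\mathcal G$. It satisfies $\mathbb E[|g|\mathbf 1\{Z=z\}]\le\Delta_Q$. Apply Lemma 2 with $k=\min\{\sqrt n,1/\Delta_Q\}$ and sum over $z$. ∎

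### Proof of Lemma 3

Suppose Assumption 5A holds. Given $U$, draw independent signs $V_j$ with means $(\mathbb P(S_j=1\mid U)-p_j)/c$. For any bounded function $H$ of $U$, conditional independence gives

$$\mathbb E[H\phi_B(S)]=\rho_B\,\mathbb E[HV_B].\tag{2}$$

With $H=1$, Assumption 1 gives $\mathbb EV_B=0$ for every nonempty $B$. So $V$ is uniform. Put $q_w(v)=\mathbb P(W=w\mid V=v)$. By (2), the functions $\mathbb P(W=w\mid S)$ and $Tq_w$ have the same coefficients in the orthonormal basis $(\phi_B)$.

Conversely, draw $V$ uniformly. Given $V$, draw independent $S_j$ with means $p_j+cV_j$, and independently draw $W$ with probabilities $q_w(V)$. Bayes' rule gives $\mathbb E[V_B\mid S]=\rho_B\phi_B(S)$, so $\mathbb P(W=w\mid S)=Tq_w(S)$. Assumption 5A holds with $U=(V,W)$. The densities in Assumption 5 lie in $[1-c/\underline p,\,1+c/\underline p]\subseteq[1/\Lambda,\Lambda]$. ∎

### Proof of Theorem 2

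Write $\kappa=\kappa_f(c,\tau_D)$ and $\widehat P(B)=\mathbb E[P\phi_B]$. In this proof, constants depend only on $f$ and $(p_j)$.

(i) Let $i$ and $l$ be the least nonnegative integers with $c^i\le\kappa$ and $c^l\le\kappa\tau_D$. By the definition of $\kappa$, any $P$ with $\deg P<i$ and $\deg(fP)<l$ has mean zero. A linear functional that vanishes on the kernel of a linear map factors through that map. Hence, for all $P$,

$$|\mathbb EP|\le C\Big(\sum_{|B|\ge i}|\widehat P(B)|+\sum_{|B|\ge l}|\widehat{fP}(B)|\Big).\tag{3}$$

Only finitely many such maps arise, so $C$ does not depend on $(c,\tau_D)$.

Take another model that satisfies Assumption 5A and generates the same data. For $H\in\{1,Y(1),Y(0)\}$, let $P$ be the difference between the two models in $\mathbb E[H\mathbf 1\{\text{complier}\}\mid S]$. By (2),

$$|\widehat P(B)|\le\rho_B(\tau_D+\tau_D').$$

For $H=1$ or $H=Y(1)$, the regression

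$$\mathbb E[HD\mid S]=\mathbb E[H\mathbf 1\{\text{always-taker}\}\mid S]+f\,\mathbb E[H\mathbf 1\{\text{complier}\}\mid S]$$

is observed. So $-fP$ is the difference in the always-taker term, and (2) gives $|\widehat{fP}(B)|\le2\rho_B$. For $H=Y(0)$, the same argument with never-takers bounds the coefficients of $(1-f)P$ by $2\rho_B$. Thus $|\widehat{fP}(B)|\le4\rho_B$ in all three cases.

Since $\rho_B\le Cc^{|B|}$, inequality (3) yields $|\mathbb EP|\le C\kappa(\tau_D+\tau_D')$. Therefore

$$|\tau_D-\tau_D'|+|\tau_Y-\tau_Y'|\le C\kappa(\tau_D+\tau_D').$$

Add (1) to the same inequality with the models exchanged. This gives $|\tau-\tau'|\le2C\kappa$.

(ii) For each attainable pair $(\deg P,\deg fP)$, fix one $P$ with $\mathbb EP=1$. Choose the one that attains $\kappa$. Start from the regular model, whose $q_w$ are constant, and make two transfers:

* Among compliers with $Y(0)=0$, move mass $tT^{-1}P$ from $Y(1)=0$ to $Y(1)=1$.
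* Among always-takers with $Y(0)=0$, move mass $tT^{-1}(fP)$ from $Y(1)=1$ to $Y(1)=0$.

Where $f=1$, the observable effects of the transfers cancel. Where $f=0$, the first is unobserved and the second has no effect because $fP=0$. The share of compliers is unchanged, and the LATE moves by $t/\tau_D$.

We have $\|T^{-1}P\|_\infty\le Cc^{-\deg P}$, and likewise for $fP$. So all $q_w$ remain nonnegative when

$$|t|\le\frac\varepsilon C\min\{\tau_Dc^{\deg P},c^{\deg(fP)}\}=\frac{\varepsilon\tau_D\kappa}C .$$

Lemma 3 completes the argument.

(iii) Suppose $S_J=x$ forces $Z=0$, where $|J|=k$. Take $P=\mathbf 1\{s_J=x\}/\mathbb P(S_J=x)$. Then $fP=0$ and

$$\|T^{-1}P\|_\infty=\prod_{j\in J}\Big(1+\frac{\mathbb P(S_j\ne x_j)}c\Big)\le c^{-k}.$$

Use the first transfer in (ii). If $S_J=x$ forces $Z=1$, change $Y(0)$ among compliers instead. ∎

### Proof of Proposition 1

(i) Fix $\Lambda\ge\Lambda_0$. Eventually $\omega(n)<\tau_D(\tau-\mu)$, and then Theorem 1 gives $\Theta(\Lambda)\subseteq[\mu,1]$. The identified sets increase with $\Lambda$, so $\Lambda^*\ge\Lambda$.

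(ii) Separating constant from nonconstant $P$ gives

$$\min\{1,c^d/\tau_D\}\le\kappa_f\le\max\{c,c^d/\tau_D\}.$$

With $\Delta=\tau-\mu$, Theorem 2 then gives

$$\min\Big\{\underline p,\ \frac\Delta{C_f},\ \Big(\frac{\tau_D\Delta}{C_f}\Big)^{1/d}\Big\}\le c^*\le\Big(\frac{C_f\tau_D\Delta}\varepsilon\Big)^{1/d}.\qquad∎$$

### Proof of Proposition 2

Under Assumption 5A, $|\mathbb E[2Z-1\mid U]|\le(2c)^m$. This proves the inclusion.

Conversely, take a one-shock model with parameter $(2c)^m/2$, represented in Lemma 3 by functions $a_w+b_wv$. Set $q_w(v)=a_w+b_w\prod_jv_j$. Then $Tq_w=a_w+b_w(2c)^m(2Z-1)$. The resulting model has the same law of $(W,Z)$ and satisfies $W\perp S\mid Z$. It therefore generates the data when $(Y,D)\perp S\mid Z$. ∎

### Proof of Theorem 3

Let $k=\min\{n,N\}^{1/4}$ and $A=\{Z=z\}$. Let $\mathcal H$ be the set of $h$ that vanish off $A$ and have $\|h\|_2\le k$. Both $\mathcal H$ and $\mathcal G$ are convex and weakly compact, and $\mathbb E[(1-h)g]$ is affine and weakly continuous in each argument. The minimax theorem (Sion, 1958) gives

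$$\min_{h\in\mathcal H}\max_{g\in\mathcal G}\mathbb E[(1-h)g]=\max_{g\in\mathcal G}\big(\mathbb Eg-k\|g\mathbf 1_A\|_2\big).$$

If $\|g\mathbf 1_A\|_2>1/k$, the expression on the right is negative. Otherwise it is at most $\omega(k)$, by Lemma 2. Since $\mathcal G$ is symmetric, $R_z^2\le\omega(k)^2+k^2/N$. This proves the bound on $R$.

With $g=\mathbb E[Q_z\mid S]\in\mathcal G$, we have $\mathbb E[h_zQ]-\mathbb EQ_z=\mathbb E[(h_z-1)g]$. The sample mean of $h_zQ$ has variance at most $\mathbb E[h_z^2]/N$. Its mean squared error for $\mathbb EQ_z$ is therefore at most $R_z^2$.

Hence $\mathcal E=|\widehat\tau_Y-\tau_Y|+|\widehat\tau_D-\tau_D|$ satisfies $\|\mathcal E\|_2\le2R$. Since $|\widehat\tau_Y-\tau\widehat\tau_D|\le\mathcal E$, Markov's inequality gives coverage. The risk bound follows from

$$\tau_D|\widehat\tau-\tau|\le|\widehat\tau_Y-\widehat\tau\widehat\tau_D|+\mathcal E\le2\mathcal E .$$

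Finally, suppose $\Lambda^*<\infty$ and take $\Lambda'>\Lambda^*$. Some model with parameter $\Lambda'$ generates the data and has a LATE below $\mu$. Coverage under that model gives $\mathbb P(\widehat\Lambda\le\Lambda')\ge1-a$. Let $\Lambda'\downarrow\Lambda^*$. ∎

### Proof of Theorem 4

Put $c=(1-1/\Lambda)/2$ and $G=m^{-1/2}\sum_j(2S_j-1)$. Let $d$ be the least positive integer with $d^{2d}\ge2N$, so that $d=O(\log N/\log\log N)$. Define

$$g=\sin^{2d}\big(G/\sqrt d\big).$$

This is a linear combination of the functions $\exp(i\lambda\sum_j(2S_j-1))$ with $|\lambda|\le2\sqrt{d/m}$. The absolute values of the coefficients sum to one. The map $T^{-1}$ sends each such function to

$$\prod_j\Big(\cos\lambda+\frac{iv_j\sin\lambda}{2c}\Big),$$

whose modulus is at most $\exp(m\lambda^2/(8c^2))\le e^{d/(2c^2)}$. Thus $u=e^{-d/(2c^2)}T^{-1}g$ is real and $|u|\le1$.

Take $D(z)=z$ and $Y(0)=0$. Let $\mathbb P(Y(1)=1\mid V)$ be either $1/2$ or $(1+u)/2$. By Lemma 3, both choices are models.

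On $\{Z=1\}$ we have $|Tu|\le d^{-d}$. The $\chi^2$ divergence of the second observed law from the first is therefore at most $d^{-2d}\le1/(2N)$. For the whole sample it is at most $e^{1/2}-1<1$, so the total variation distance is at most $1/2$.

The two LATEs differ by $\tfrac12e^{-d/(2c^2)}\mathbb Eg$. By the Berry–Esseen theorem,

$$\mathbb Eg\ge(\sin1)^{2d}\,\mathbb P\big(\sqrt d\le G\le2\sqrt d\big)\ge(\sin1)^{2d}\big(e^{-2d}/3-2m^{-1/2}\big).$$

Since $m\ge N$ and $e^{-2d}=N^{-o(1)}$, the difference is at least $e^{-Cd}$ for large $N$. By Le Cam's two-point bound, the risk in one of the two models is at least a quarter of that difference. ∎

### Proof of Proposition 3

Take a one-shock model with $e(U)=\mathbb P(Z=1\mid U)\in[1/2-c,1/2+c]$. Given $(U,Z)$, draw $S$ uniformly from $f^{-1}(Z)$. Then $S$ is uniform, the observed distribution is reproduced and the LATE is unchanged.

Each probability $\mathbb P(S=s\mid U)$ equals $2^{1-m}e(U)$ or $2^{1-m}(1-e(U))$. So $\mathbb P(S_j=1\mid U,S_{-j})$ is one of $1/2$, $e(U)$ and $1-e(U)$. ∎

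## Appendix B

This appendix proves Lemma 2. I start with a standard estimate of Cartan type in one complex variable, use it in Gaussian space, and then transfer the result to arbitrary shocks.

**Lemma 4.** *For each $b>0$ there are $C,\gamma>0$ with the following property. Let $F$ be holomorphic with $|F|\le1$ on the strip $|\operatorname{Im}\theta|<b$, and suppose $|F(0)|\ge e^{-L}$ with $L>0$. Then, for all $t>0$,*

$$\operatorname{Leb}\{\theta\in[0,\pi/2]:|F(\theta)|\le e^{-tL}\}\le Ce^{-\gamma t}.$$

**Proof.** The map $x=\tanh(\pi\theta/(4b))$ sends the strip conformally onto the unit disc. It is bi-Lipschitz from $[0,\pi/2]$ onto an interval $[0,x_0]$ with $x_0<1$. So regard $F$ as a function of $x$.

Let $x_1=(1+x_0)/2$, and let $a_1,\dots,a_\nu$ be the zeros of $F$ in $|x|\le x_1$, with multiplicity. Write

$$F=F_0\prod_{i=1}^\nu\frac{x-a_i}{1-\bar a_ix},\qquad-\log|F|=u_0+\sum_{i=1}^\nu u_i ,$$

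where $u_0=-\log|F_0|$ and $u_i$ comes from the $i$-th factor. By the maximum principle $|F_0|\le1$, so every term is nonnegative. At $x=0$ their sum is at most $L$.

The function $u_0$ is harmonic in $|x|<x_1$. Harnack's inequality gives $u_0\le K_0L$ on $[0,x_0]$, with $K_0$ depending only on $b$. Also $u_i(0)\ge\log(1/x_1)$ for $i\ge1$, so $\nu\le K_1L$ with $K_1=1/\log(1/x_1)$.

Since $u_i(x)\le\log(2/|x-a_i|)$, convexity gives, when $\nu\ge1$,

$$\int_0^{x_0}\exp\Big(\frac1{2\nu}\sum_{i=1}^\nu u_i\Big)dx\le\max_i\int_0^{x_0}\Big(\frac2{|x-a_i|}\Big)^{1/2}dx\le4 .$$

Hence $\int_0^{x_0}|F|^{-1/(2K_1L)}dx\le4e^{K_0/(2K_1)}$, and this also holds when $\nu=0$. Markov's inequality finishes the proof. ∎

Let $\zeta$ and $\zeta'$ be independent standard Gaussian vectors. Define

$$\mathsf U_su(\zeta)=\mathbb E\big[u(s\zeta+\sqrt{1-s^2}\,\zeta')\mid\zeta\big].$$

Nelson's (1973) inequality states that $\|\mathsf U_su\|_r\le\|u\|_2$ for $r\ge2$ and $0\le s\le(r-1)^{-1/2}$. It implies $\|P\|_4^2\le3^d\|P\|_2^2$ for Gaussian polynomials of degree at most $d$.

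For a multilinear polynomial $P$ with homogeneous parts $P_l$, put $\|P\|_{(\rho)}^2=\sum_l\rho^{-2l}\,\mathbb EP_l(\zeta)^2$.

**Lemma 5.** *For $\rho,\beta\in(0,1)$ there is $K\ge2$ such that the following holds in every dimension. If $r\ge2$, $P$ is multilinear and $\|P\|_{(\rho)}\le e^r$, then*

$$\mathbb P\big(|P(\zeta)|\le r^{-Kr}\big)\ge\beta\quad\Longrightarrow\quad\mathbb P\big(|P(\zeta)|>e^{-r}\big)<e^{-r}.$$

**Proof.** Let $A=\{|P|\le r^{-Kr}\}$ and $E=\{|P|>e^{-r}\}$. Suppose $\mathbb P(A)\ge\beta$ and $\mathbb P(E)\ge e^{-r}$. Put $\zeta_\theta=\zeta\cos\theta+\zeta'\sin\theta$ and $F(\theta)=P(\zeta_\theta)$. Constants depend only on $(\rho,\beta)$.

*Many circles that start in $E$ spend time in $A$.* If $u$ has mean zero, then $\|\mathsf U_su\|_2\le s\|u\|_2$. For $s\le r^{-1/2}$, write $\mathsf U_s=\mathsf U_{r^{-1/2}}\mathsf U_{s\sqrt r}$. Nelson's inequality then gives $\|\mathsf U_su\|_r\le s\sqrt r\,\|u\|_2$.

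Take $u=\mathbf 1_A-\mathbb P(A)$ and $\ell=\beta/(2e\sqrt r)$. For $\theta\in[\pi/2-\ell,\pi/2]$ we have $0\le\cos\theta\le\ell$, so Hölder's inequality gives

$$\big|\mathbb P(\zeta_\theta\in A\mid\zeta\in E)-\mathbb P(A)\big|\le\mathbb P(E)^{-1/r}\ell\sqrt r\le\beta/2 .$$

Given $\zeta\in E$, the fraction of this interval on which $\zeta_\theta\in A$ has mean at least $\beta/2$. It is thus at least $\beta/4$ with conditional probability at least $\beta/4$. So, with probability at least $\beta e^{-r}/4$,

$$|F(0)|>e^{-r}\quad\text{and}\quad\operatorname{Leb}\{\theta\in[0,\pi/2]:|F(\theta)|\le r^{-Kr}\}\ge\beta\ell/4.\tag{4}$$

*On most circles, $F$ has a bounded extension.* The function $P_l(\zeta_\theta)$ is a trigonometric polynomial $\sum_{|j|\le l}a_{lj}e^{ij\theta}$. Each $\zeta_\theta$ is standard Gaussian, so Parseval's identity gives

$$\mathbb E\sum_j|a_{lj}|^2=\mathbb EP_l(\zeta)^2\le\rho^{2l}e^{2r}.$$

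Define $b$ by $e^b=\rho^{-1/2}$. By Cauchy–Schwarz,

$$\mathbb E\sup_{|\operatorname{Im}\theta|\le b}|F(\theta)|\le e^r\sum_{l\ge0}\sqrt{2l+1}\,\rho^{l/2}=C_0e^r .$$

The supremum exceeds $M=8C_0e^{2r}/\beta$ with probability at most $\beta e^{-r}/8$.

*Contradiction.* Some realization therefore satisfies (4) and has supremum at most $M$. Apply Lemma 4 to $F/M$, with $L=r+\log M\le Cr$ and $t=Kr(\log r)/L$. Since $M\ge1$, we obtain

$$\frac{\beta^2}{8e\sqrt r}\le Cr^{-\gamma K/C}.$$

If $K$ is large enough, this fails for every $r\ge2$. ∎

### Proof of Lemma 2

Let $A=\{Z=z\}$, and let $K$ be given by Lemma 5 with $\beta=\alpha/4$. For a constant $C_1\ge1$ chosen in Step 2, put

$$r=\frac{\log k}{C_1\log\log(16k)},\qquad\delta=e^{-r},\qquad\eta=\tfrac12r^{-Kr}.$$

It suffices to prove $\mathbb E|g|\le C\delta$. This is trivial if $r<2$, so assume $r\ge2$. Then $\eta\le\delta$ and $r\log r\le(\log k)/C_1$.

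**Step 1: Polynomial approximation.** Partition the range of each shock into finitely many cells, so that the conditional expectation $\widetilde g$ of $g$ given the cells satisfies $\|g-\widetilde g\|_2\le\eta\delta/2$. Its Hoeffding components are conditional expectations of those of $g$, so $\widetilde g\in\mathcal G$.

Let $d$ be the least integer with $\rho^d\le\eta\delta/2$, and put $P=\sum_{|B|\le d}\widetilde g_B$. Then

$$d\le Cr\log r,\qquad\|g-P\|_2\le\eta\delta .$$

Let $\iota_j=\sum_{B\ni j}\|P_B\|_\infty^2$. By the definition of $\mathcal G$, $\sum_j\iota_j\le d\Lambda^{2d}$. Let $J$ index the $\lfloor k\rfloor$ largest values. Then $\iota_j\le d\Lambda^{2d}/k$ for $j\notin J$. Write $X=S_J$.

For $j\notin J$, let the vector $\xi_j$ list an orthonormal basis of the mean-zero functions of the cell of $S_j$. Then $P=P_X(\xi)$, where each $P_x$ is a multilinear polynomial whose monomials use at most one coordinate of each $\xi_j$. By orthogonality,

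$$\mathbb E\|P_X\|_{(\rho)}^2=\sum_B\rho^{-2|B\setminus J|}\|P_B\|_2^2\le1.\tag{5}$$

**Step 2: Gaussian replacement outside $J$.** I first record a moment bound. Suppose $\mathbb E[H_2\mid H_1]=0$, and put $x=\|H_1\|_4$ and $y=\|H_2\|_4$. Then

$$\mathbb E(H_1+H_2)^4\le x^4+6x^2y^2+4xy^3+y^4\le(x^2+4y^2)^2 .$$

Split a Hoeffding decomposition into the terms that do and do not contain a given index, apply this bound, and repeat for each index. The result is

$$\Big\|\sum_BH_B\Big\|_4^2\le\sum_B4^{|B|}\|H_B\|_4^2.\tag{6}$$

Now replace the vectors $\xi_j$, one at a time, by independent standard Gaussian vectors $\zeta_j$. At any stage, condition on the shocks that have not been replaced. The modified $P_B$ is then a Gaussian polynomial of degree at most $d$. Its second moment equals the conditional second moment of $P_B$, which is at most $\|P_B\|_\infty^2$. So its squared $L^4$ norm is at most $3^d\|P_B\|_\infty^2$.

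By (6), the sum $\Gamma_j$ of the modified terms that contain $j$ satisfies $\|\Gamma_j\|_4^2\le12^d\iota_j$. This holds both before and after $\xi_j$ is replaced.

Let $\psi$ have a bounded third derivative, and expand it to second order around the sum of the terms that do not contain $j$. Because $\Gamma_j$ is linear in the $j$-th vector, its first two moments given all other variables are unchanged by the replacement. Only the remainders differ, and each is at most $\|\psi'''\|_\infty|\Gamma_j|^3/6$. Summing over $j\notin J$ gives

$$\mathbb E\Big|\mathbb E[\psi(P)\mid X]-\mathbb E[\psi(P_X(\zeta))\mid X]\Big|\le\|\psi'''\|_\infty\sum_{j\notin J}(12^d\iota_j)^{3/2}\le\|\psi'''\|_\infty\,C^dk^{-1/2}.\tag{7}$$

Fix a smooth $\psi_0$ with values in $[0,1]$ that equals one on $[-1,1]$ and zero outside $[-2,2]$. For $\psi=\psi_0(\cdot/\eta)$ and for $\psi=\psi_0(\cdot/\delta)$, the right side of (7) is at most $e^{Cr\log r}k^{-1/2}$, where $C$ does not depend on $C_1$. Choose $C_1$ so large that this is at most $\delta$ and $1/k\le\eta\delta$. We obtain functions $e_1,e_2\ge0$ of $X$, each with mean at most $\delta$, such that

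$$\mathbb P\big(|P_X(\zeta)|\le2\eta\mid X\big)\ge\mathbb P\big(|P|\le\eta\mid X\big)-e_1,\tag{8}$$

$$\mathbb P\big(|P|>2\delta\mid X\big)\le\mathbb P\big(|P_X(\zeta)|>\delta\mid X\big)+e_2.\tag{9}$$

**Step 3: Propagation of smallness.** Let $e_3=\mathbb P(A\cap\{|P|>\eta\}\mid X)$. By the hypothesis on $g$,

$$\mathbb Ee_3\le(1/k+\eta\delta)/\eta\le2\delta .$$

Let $\Omega$ be the event, determined by $X$, on which

$$\mathbb P(A\mid X)\ge\alpha/2,\qquad e_1+e_3\le\alpha/4,\qquad\|P_X\|_{(\rho)}\le e^r .$$

By the definition of $n$, the variance of $\mathbb P(A\mid X)$ is at most $k/(4n)\le1/(4k)$. Its mean is at least $\alpha$. Chebyshev's inequality, Markov's inequality and (5) therefore give

$$\mathbb P(\Omega^c)\le\frac1{\alpha^2k}+\frac{12\delta}\alpha+\delta^2\le C\delta .$$

On $\Omega$, inequality (8) gives

$$\mathbb P\big(|P_X(\zeta)|\le r^{-Kr}\mid X\big)\ge\mathbb P(A\mid X)-e_3-e_1\ge\alpha/4 .$$

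Lemma 5 then gives $\mathbb P(|P_X(\zeta)|>\delta\mid X)<\delta$ on $\Omega$. Taking expectations in (9), we get $\mathbb P(|P|>2\delta)\le C\delta$. Finally, since $|g|\le1$,

$$\mathbb E|g|\le3\delta+\mathbb P(|P|>2\delta)+\mathbb P(|g-P|>\delta)\le C\delta .\qquad∎$$
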